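# The Hellinger Modulus of the Loss Sets the Limits of Direct Loss Minimization over KL Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization (DLM) chooses a pseudo-posterior by minimizing the training loss of its Bayesian predictor. Sheth and Khardon (2019) proved a guarantee of order $\sqrt{A/n}$ for a smoothed log loss over a KL ball of radius $A$, and left other losses open. We show that, for every bounded loss on a fixed finite label set and $1\le A\le n$, the worst-case generalization gap has exact order $\omega(\sqrt{A/n})$. Here $\omega$ is the modulus of continuity of the predictor's loss in Hellinger distance. Under a regularity condition on $\omega$, this is also the best excess risk of any algorithm with output in the ball. For binary decision losses whose modulus is attained away from probabilities 0 and 1, the lower bound holds for all algorithms, in a sparse Gaussian process classifier whose size grows with $n$. That bound loses a logarithm, which disappears for power-law moduli. For the loss $|a-y|^r$ with binary labels and $r>1$, DLM keeps the rate $n^{-1/2}$ exactly when $r\le3$.

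## 1. Introduction

A Bayesian predictor averages the likelihood over a distribution $q(w)$ and takes the action that is best for the resulting predictive distribution. When the model is misspecified or inference is approximate, it is natural to choose $q$ by the training loss of this whole procedure. Sheth and Khardon (2019) proposed this principle and gave agnostic guarantees for it. One of them, in their Appendix B, depends on the model only through a bound on the likelihood and a constraint $\mathrm{KL}(q,\pi)\le A$ relative to the prior $\pi$. For log loss smoothed at level $\alpha$, it gives excess risk of order $\alpha^{-1}\sqrt{A/n}$. Their Section 3 formulates DLM for general decision losses and leaves the guarantees open.

To see why the extension is delicate, take $y\in\{0,1\}$, an action $a\in[0,1]$, and the loss $(a-y)^4$. This loss is bounded, smooth and convex. Yet when the predictive probability $p$ of label 1 is small, the Bayes action is about $p^{1/3}$. A small change in $q$ can therefore cause a much larger change in the loss. The argument used for the smoothed log loss needs a Lipschitz function of $p$, so it does not apply.

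This raises two questions. Which losses admit a guarantee that is uniform over models, and at what rate? When DLM is slow, can another algorithm do better?

We show that the generalization gap of every bounded loss with finitely many labels is governed by a modulus of continuity in Hellinger distance. The rate of DLM for the quartic loss above is $(A/n)^{1/3}$. The cubic loss is also non-Lipschitz in $p$, but its rate is $(A/n)^{1/2}$, with no logarithmic factor.

For binary labels, the answer to the second question depends on where the loss is rough. If it is rough at probabilities bounded away from 0 and 1, then DLM is minimax up to a logarithm among all algorithms, and a sparse Gaussian process (sGP) supplies the hard instances. The quartic loss is rough only at 0 and 1. There no choice of pseudo-posterior improves the exponent, but a change in the decision rule does.

Three lines of earlier work are close to ours.

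1. Meir and Zhang (2003) and Kakade et al. (2008) bound the Rademacher complexity of averages over a KL ball, which handles losses that are Lipschitz in $p$. We strengthen their bound, up to constants, to square roots of averages. For kernel classes, the two extreme cases of Lipschitz and discontinuous transfer functions are well understood (Shalev-Shwartz et al., 2010).
2. Morningstar et al. (2022), McLatchie et al. (2025) and Javeed et al. (2026) give upper bounds for posteriors trained on predictive scores. These concern the log score or kernel scores, or take the rate of uniform convergence as an assumption. We determine that rate on KL balls, in the worst case over models.
3. Loss-calibrated inference (Lacoste-Julien et al., 2011) and the algorithms of Wei et al. (2021) address how to compute a pseudo-posterior for a given loss. Our results are statistical and do not address computation.

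## 2. Technical Results

This section states the main results and outlines the arguments. Full proofs are in Appendices A to D. The letters $c,C$ denote positive constants that may change between uses. They are absolute unless stated otherwise.

### 2.1. Agnostic Learning over a KL Ball

Let $Y$ be a set of $k$ labels. A *model* consists of an input space, a prior $\pi(w)$ and a likelihood $p(y|x,w)$. Write

$$p_q(y|x)=\mathrm E_{q(w)}\,p(y|x,w),\qquad Q_A=\{q:\mathrm{KL}(q,\pi)\le A\},\qquad \varepsilon=\sqrt{A/n}.$$

Let $\ell(p,y)$ be the loss incurred when the predictive distribution is $p$ and the label is $y$. For a decision loss $\ell_0(a,y)$, we fix a Bayes action $a(p)\in\arg\min_a\mathrm E_{y\sim p}\,\ell_0(a,y)$, assumed to exist, and set $\ell(p,y)=\ell_0(a(p),y)$.

The risk is $R(q)=\mathrm E_{(x,y)\sim\mathcal D}\,\ell(p_q(\cdot|x),y)$, and $\hat R(q)$ is the corresponding average over $n$ i.i.d. examples. DLM over $Q\subseteq Q_A$ returns a minimizer of $\hat R$ in $Q$. An approximate minimizer adds its tolerance to the upper bounds, and we adopt the usual measurability conventions for suprema. The excess risk of an algorithm is its expected risk minus $\inf_{Q_A}R$.

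Define

$$d(p,p')=\|\sqrt p-\sqrt{p'}\|_2,\qquad \omega(t)=\sup\{|\ell(p,y)-\ell(p',y)|:\ d(p,p')\le t,\ y\in Y\}.$$

Hellinger moduli also govern the estimation of functionals (Donoho and Liu, 1991), although that is a different problem.

**Theorem 1** *Let $\ell$ be bounded and $1\le A\le n$.*

*(a) With the outer supremum taken over all models and distributions $\mathcal D$,*

$$\frac{\omega(\varepsilon)}{20}\le\sup\ \mathrm E\sup_{q\in Q_A}\big(R(q)-\hat R(q)\big)\le C\sqrt k\,\omega(\varepsilon).$$

*In particular, DLM over any $Q\subseteq Q_A$ has expected risk at most $\inf_QR+C\sqrt k\,\omega(\varepsilon)$.*

*(b) Suppose that $\omega(\eta t)\le\omega(t)/2$ for some $\eta\in(0,1/2]$ and all $t\le\varepsilon$. Then there is a finite model in which every algorithm with output in $Q_A$ has excess risk at least $c\eta^2\omega(\varepsilon)$ for some $\mathcal D$.*

The condition in (b) holds whenever $\omega(t)\asymp t^\beta$ with $\beta>0$. The upper bound in (a) rests on the following inequality.

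**Theorem 2** *Let $h_1,\dots,h_n$ be measurable functions of $w$ with values in $[0,1]$, let $g$ be a standard Gaussian vector, and let $A\ge1$. Then*

$$\mathrm E\sup_{q\in Q_A}\sum_{i=1}^n g_i\sqrt{\mathrm E_q h_i}\le C\sqrt{An}.$$

Without the square root, this is the known bound for averages. Applying that bound separately at each order of magnitude of $\mathrm E_qh_i$ spends the budget $A$ once per scale and loses a logarithm. Our proof spends it only once. We describe the orders of magnitude through the information *shared* by two batches of draws from $q$, and this information telescopes as the batch size doubles. We then linearize the square root using that description.

### 2.2. Applications to Sparse GP

Theorem 1(b) restricts the output of the algorithm and uses a purpose-built model. For a class of binary decision losses we can remove both limitations.

Identify $p$ with the probability of label 1 and put $\psi(p)=\ell(p,0)-\ell(p,1)$. We say that the loss has an *interior modulus* if there is $\kappa\in(0,1/2)$ such that, for every $t\in(0,\kappa/2]$,

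$$\psi(p+t)-\psi(p)\ge\kappa\,\omega(t)\quad\text{for some }p\in[\kappa,1-\kappa].\tag{1}$$

The model is the zero-mean sGP with probit likelihood and kernel $K(x,x')=e^{-\|x-x'\|^2/2}$. The parameter $w$ holds the latent values at $M$ inducing inputs.

**Theorem 3** *Fix a bounded binary decision loss with an interior modulus. There are constants $c,C$, depending only on the loss, such that the following holds for $C\le A\le n/C$. There is an sGP as above, with $M\le n$ and input dimension at most $n$, in which every algorithm that outputs a map from inputs to actions has, for some $\mathcal D$, expected risk at least*

$$\inf_{q\in Q_A\text{ Gaussian}}R(q)+\frac{c\,\omega(\varepsilon)}{\log(1/\varepsilon)}.$$

*If $\omega(t)\asymp t^\beta$ on $(0,1]$ for some $\beta\in[0,1]$, the logarithm can be removed.*

The number of inducing inputs grows with $n/A$, so there is no conflict with guarantees for fixed $M$.

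The difficulty is that an unrestricted learner can exploit any label bias that it detects. We therefore place inputs between pairs of inducing points that carry hidden signs, and let the label bias depend on the *product* of the two signs. With $n$ examples these products cannot be predicted. The mean of a Gaussian pseudo-posterior can encode the *sum* of the two signs, and a nonlinear Bayes action turns that sum into a correlation with the product.

## 3. DLM for Particular Loss Functions

The table lists worst-case excess risks for binary labels. Constants may depend on the decision loss but not on $\alpha$. The claims about all algorithms require $C\le A\le n/C$.

| Loss | $\omega(t)$ | Rate of DLM | Lower bound holds for |
|---|---|---|---|
| zero-one | $1$ | $1$ | all algorithms |
| $a^4/4-a(2y-1)$, $a\in[-1,1]$ | $t^{1/3}$ | $(A/n)^{1/6}$ | all algorithms |
| $\lvert a-y\rvert^r$, $1<r\le3$ | $t$ | $(A/n)^{1/2}$ | all algorithms |
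| $\lvert a-y\rvert^r$, $r>3$ | $t^{2/(r-1)}$ | $(A/n)^{1/(r-1)}$ | all pseudo-posteriors |
| smoothed log loss, $A/n\le\alpha\le1/2$ | $t/\sqrt\alpha$ for $t\le\sqrt\alpha$ | $\sqrt{A/(\alpha n)}$ | outputs in $Q_A$ |

The fourth row shows a limit of the pseudo-Bayesian approach as a whole.

**Theorem 4** *Let $\ell_0(a,y)=|a-y|^r$ with $y\in\{0,1\}$, $a\in[0,1]$ and $r>3$, and let $1\le A\le n$.*

*(a) There is a finite model in which every algorithm that outputs a distribution $q(w)$, with no KL constraint, and takes its Bayes action has excess risk at least $c_r(A/n)^{1/(r-1)}$ for some $\mathcal D$.*

*(b) Let $\tau=\varepsilon^{2/3}/2$, and clip the predictive probability to $[\tau,1-\tau]$ in both training and prediction. In every model, DLM over $Q_A$ with this modification has excess risk at most $C_r(A/n)^{r/(3(r-1))}$ relative to the unclipped predictors in $Q_A$.*

Part (a) covers exact Bayesian inference, variational inference, and DLM with any regularizer. For the quartic loss the two exponents are $1/3$ and $4/9$. We do not claim that $4/9$ is optimal.

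## 4. Conclusion

For bounded losses on finitely many labels, the Hellinger modulus determines how far the KL-ball analysis of DLM extends. Smoothness and convexity of the decision loss do not ensure the rate $n^{-1/2}$. We leave open the dependence on $k$, the logarithm in Theorem 3 for general moduli, and the minimax rate over all algorithms when the loss is rough only at the boundary of the simplex.

## Appendix A. Gaussian complexity of square roots

This appendix proves Theorem 2. Entropy $H$ and mutual information $I$ are in nats, and $\circ$ is the coordinatewise product.

Mapping $w$ to $(h_i(w))_i$ does not increase KL divergence, so assume that $w\in[0,1]^n$ and $h_i(w)=w_i$. By monotone convergence it suffices to treat finite subsets of $Q_A$. The maximizer is then a random element $q\in Q_A$ with finitely many values, each of positive probability. Fix its law and put $p=\mathrm E_qw$.

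For a vector-valued function $F$ of $q$, let

$$\mathcal W(F)=\sup\mathrm E\langle g,F(q)\rangle,$$

where the supremum is over couplings of $q$ with a standard Gaussian vector. This is the functional of Fernique (1976); see also Liu (2025) and van Handel (2025). It suffices to prove $\mathcal W(\sqrt p)\le C\sqrt{An}$. We use four known facts.

**(F1) Contraction.** The functional $\mathcal W$ is subadditive. If $\|F(q)-F(q')\|\le\Lambda\|F'(q)-F'(q')\|$ for all values $q,q'$, then $\mathcal W(F)\le\Lambda\mathcal W(F')$. Indeed, Kantorovich duality gives

$$\mathcal W(F)=\inf_a\Big\{\mathrm E\max_{q'}\big(\langle g,F(q')\rangle-a(q')\big)+\mathrm E\,a(q)\Big\}.$$

For each $a$, apply the Sudakov–Fernique inequality: of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum (Vitale, 2000).

**(F2) Transport** (Talagrand, 1996). If $\mathrm{KL}(\nu,\mathcal N(0,I))<\infty$, the Knothe–Rosenblatt map $T$ from $\nu$ to $\mathcal N(0,I)$ satisfies $\mathrm E_\nu\|x-T(x)\|^2\le2\,\mathrm{KL}(\nu,\mathcal N(0,I))$. This map is built from conditional distribution functions, so it depends measurably on any conditioning variables.

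**(F3) Functional representation** (Li and El Gamal, 2018, Theorem 1, with weakened constants). If $I(X;V)<\infty$, there are $Z$ independent of $X$ and a function $f$ such that $(X,f(X,Z))$ has the law of $(X,V)$ and $H(f(X,Z)\mid Z)\le3I(X;V)+3$.

**(F4) Compression lemma** (Banerjee, 2006). $\mathrm E_qf\le\mathrm{KL}(q,\pi)+\log\mathrm E_\pi e^f$.

The first lemma bounds a linear process whose weights depend on $q$.

**Lemma 1.** For functions $U_0,\dots,U_L$ of $q$ with values in $\mathbb R^n$,

$$\mathcal W\big((U_l\circ p)_{l\le L}\big)\le\sqrt{2A\,\mathrm E\sum_{l,i}U_{li}^2p_i}+\sum_l\sqrt{2H(U_0,\dots,U_l)\,\mathrm E\|U_l\circ p\|^2}.$$

**Proof** Fix a coupling of $q$ with $(g_0,\dots,g_L)$, and let $\mathcal F_l$ be generated by $U_{\le l}$ and $g_{<l}$. Since $g_l$ is independent of $g_{<l}$,

$$\mathrm E\,\mathrm{KL}\big(\mathrm{law}(g_l|\mathcal F_l),\mathcal N(0,I)\big)=I(g_l;U_{\le l}\mid g_{<l})\le H(U_{\le l}).$$

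By (F2), there is $\tilde g_l$, measurable with respect to $\mathcal F_l$ and $g_l$, that is standard Gaussian given $\mathcal F_l$ and satisfies $\mathrm E\|g_l-\tilde g_l\|^2\le2H(U_{\le l})$. By Cauchy–Schwarz, replacing every $g_l$ with $\tilde g_l$ costs at most the second term of the bound.

For fixed $w$ and $\theta>0$, put

$$f(w)=\theta\sum_l\langle\tilde g_l,U_l\circ w\rangle-\frac{\theta^2}2\sum_l\|U_l\circ w\|^2.$$

Conditioning successively on $\mathcal F_L,\dots,\mathcal F_0$ gives $\mathrm Ee^{f(w)}=1$. Apply (F4), take expectations, and use Jensen's inequality and $w_i^2\le w_i$. This yields

$$\theta\,\mathrm E\sum_l\langle\tilde g_l,U_l\circ p\rangle\le A+\frac{\theta^2}2\,\mathrm E\sum_{l,i}U_{li}^2p_i.$$

Optimizing $\theta$ gives the first term. ∎

The second lemma starts from Maurey's sampling argument (Pisier, 1981). Its telescoping step plays a role similar to that of uniform convexity in van Handel (2018).

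**Lemma 2.** There are functions $\hat p_0,\hat p_1,\dots$ of $q$ with values in $[0,1]^n$ such that, with $\rho_{ji}=2^{j/4}|\hat p_{ji}^{1/4}-p_i^{1/4}|$,

$$\sum_{j\ge0}2^{-j}H(\hat p_j)\le CA,\qquad\mathrm E\sum_{j,i}\rho_{ji}^{24}\le Cn.\tag{2}$$

**Proof** Given $q$, draw $w^1,w^2,\dots$ independently from $q$. Let $I_m=I(q;w^1,\dots,w^m)$, which is finite. We have $I_1\le\mathrm E\,\mathrm{KL}(q,\pi)\le A$.

For $m=2^j$, let $V_j$ and $V_j'$ be the averages of the first and second batches of $m$ draws. The batches are independent given $q$, so by the chain rule their mutual information is $2I_m-I_{2m}$. Using fresh randomness, draw $V_j''$ from the conditional law of $V_j'$ given $V_j$ alone. Then $q\to V_j\to V_j''$ is a Markov chain, and $(V_j,V_j'')$ has the law of $(V_j,V_j')$. Hence

$$I(q;V_j'')\le I(V_j;V_j')\le2I_{2^j}-I_{2^{j+1}}.$$

These bounds telescope:

$$\sum_j2^{-j}I(q;V_j'')\le2\sum_j\big(2^{-j}I_{2^j}-2^{-j-1}I_{2^{j+1}}\big)\le2A.\tag{3}$$

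We next bound the errors. Given $q$, the variable $N=2^jV_{ji}$ is a sum of independent $[0,1]$-valued variables and has mean $\lambda=2^jp_i$.

- If $\lambda\ge1$, Rosenthal's inequality gives $\mathrm E|N-\lambda|^{24}\le C\lambda^{12}$, and $|N^{1/4}-\lambda^{1/4}|\le\lambda^{-3/4}|N-\lambda|$.
- If $\lambda\le1$, expanding the power gives $\mathrm EN^6\le C\lambda$, and $|N^{1/4}-\lambda^{1/4}|^{24}\le N^6+\lambda^6$.

Thus $\mathrm E[\,|N^{1/4}-\lambda^{1/4}|^{24}\mid q]\le C\min(\lambda,\lambda^{-6})$. The sum of this bound over $j$ is at most an absolute constant. Since $(V_j,V_j'')$ and $(V_j,V_j')$ have the same law, the triangle inequality gives

$$\|(V_{ji}'')^{1/4}-p_i^{1/4}\|_{L^{24}}\le3\,\|V_{ji}^{1/4}-p_i^{1/4}\|_{L^{24}}.$$

So the second inequality in (2) holds with $V_j''$ in place of $\hat p_j$.

By (F3), represent $V_j''$ as $f_j(q,Z_j)$, with the $Z_j$ independent of $q$ and of each other. Set $\hat p_j=f_j(q,z_j)$. By (3), the error bound and $A\ge1$, both inequalities in (2) hold on average over $(z_j)$. By Markov's inequality, both hold for some fixed $(z_j)$ after tripling the constants. ∎

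**Proof of Theorem 2**

*Decomposition into scales.* Let $\phi(u)=\sqrt u\,(1-|\log_2u|)_+$ and $\phi(0)=0$. This function is 3-Lipschitz and vanishes outside $(1/2,2)$. For $l\ge0$ set $F_{li}=2^{-l/2}\phi(2^lp_i)$.

Then $\sum_lF_{li}=\sqrt{p_i}$, and at most two terms are nonzero. A difference of two such sums has at most four nonzero terms, so (F1) gives $\mathcal W(\sqrt p)\le2\mathcal W(F)$. Because $q$ takes finitely many values, we may restrict $l$ to a finite range.

*Detecting the scale.* Fix $(l,i)$. Put $u=(2^lp_i)^{1/4}$ and $u_s=(2^l\hat p_{l+s,i})^{1/4}$, so that $|u_s-u|=2^{-s/4}\rho_{l+s,i}$. Let $b^{(s)}_{li}$ be the indicator that $s\ge0$ is the first index with

$$|u_s-1|\le\tfrac14(1+2^{-s/8}).$$

By (2), $u_s\to u$. If $F_{li}\ne0$, then $|u-1|<1/4$, so a first index exists. Therefore $F=\sum_sb^{(s)}\circ F$, with finitely many nonzero terms. We claim that

$$B_s:=\mathrm E\sum_{l,i}b^{(s)}_{li}(1+2^lp_i)^2\le C4^{-s}n.\tag{4}$$

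Suppose first that $b^{(0)}_{li}=1$, so $u_0\in[1/2,3/2]$. If $\rho_{li}\le1/4$, then $u\in[1/4,7/4]$. For each $i$ this happens for a bounded number of $l$, and each contributes a bounded amount. If $\rho_{li}>1/4$, then $u\le3/2+\rho_{li}$ gives $(1+u^4)^2\le C\rho_{li}^{24}$. With (2), this proves (4) for $s=0$.

Now suppose that $b^{(s)}_{li}=1$ with $s\ge1$. The test failed at $s-1$ and succeeded at $s$ with a narrower window, so $|u_s-u_{s-1}|\ge c2^{-s/8}$. Hence $\bar\rho:=\rho_{l+s,i}+\rho_{l+s-1,i}\ge c2^{s/8}$. Since $u\le3/2+\bar\rho$,

$$(1+u^4)^2\le C\bar\rho^{\,8}\le C4^{-s}\bar\rho^{\,24}.$$

Summing over $l,i$ and using (2) proves (4).

*Linearization.* Fix $s$ and put $U_l=2^{l/2}b^{(s)}_l$. Since $\phi(0)=0$,

$$b^{(s)}_{li}F_{li}=2^{-l/2}\phi(2^{l/2}U_{li}p_i),$$

which is a 3-Lipschitz function of $U_{li}p_i$. The vectors $U_0,\dots,U_l$ are determined by $\hat p_0,\dots,\hat p_{l+s}$, so

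$$\sum_l2^{-l}H(U_{\le l})\le2^{s+1}\sum_j2^{-j}H(\hat p_j)\le C2^sA.$$

Both $\mathrm E\sum_{l,i}U_{li}^2p_i$ and $\sum_l2^l\,\mathrm E\|U_l\circ p\|^2$ are at most $B_s$. By (F1), Lemma 1 and Cauchy–Schwarz over $l$,

$$\mathcal W(b^{(s)}\circ F)\le C\sqrt{2^sAB_s}\le C2^{-s/2}\sqrt{An}.$$

Summing over $s$ completes the proof. ∎

## Appendix B. Rates over the KL ball

This appendix proves Theorem 1. If $d(p,p')\le t$, the great-circle arc from $\sqrt p$ to $\sqrt{p'}$ stays in the nonnegative orthant and has length at most $2t$. Cutting it into pieces of length at most $u$ gives

$$\omega(t)\le(1+2t/u)\,\omega(u).\tag{5}$$

We may therefore assume $\omega(\varepsilon)>0$, since otherwise $\ell$ does not depend on $p$.

**Upper bound.** Let $\Lambda=2\omega(\varepsilon)/\varepsilon$ and

$$\tilde\ell(p,y)=\inf_{p'}\{\ell(p',y)+\Lambda d(p,p')\}.$$

This function is $\Lambda$-Lipschitz in $\sqrt p$, and (5) gives $\ell-\omega(\varepsilon)\le\tilde\ell\le\ell$. Gaussian symmetrization of $\tilde\ell$, followed by the Sudakov–Fernique inequality, gives

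$$\mathrm E\sup_{Q_A}(R-\hat R)\le\omega(\varepsilon)+\frac{\sqrt{2\pi}\,\Lambda}n\,\mathrm E\sup_{q\in Q_A}\sum_{i,y}g_{iy}\sqrt{p_q(y|x_i)}.$$

Theorem 2, applied to $nk$ functions, bounds the right side by $C\sqrt k\,\omega(\varepsilon)$. The bound for the DLM solution $\hat q$ follows because $\mathrm E\hat R(\hat q)\le R(q)$ for every $q\in Q$.

**The model for the lower bounds.** Given $t>0$, choose $p,p',y_0$ with $d(p,p')\le t$ and $\ell(p,y_0)-\ell(p',y_0)\ge\frac34\omega(t)$. For $\theta\in(0,1/2]$ let $\bar p=(1-\theta)p+\theta p'$.

Coordinatewise, $\bar p\ge\theta(p+p')$ and $(p-p')^2\le2(p+p')(\sqrt p-\sqrt{p'})^2$. Bounding KL by the $\chi^2$ divergence gives

$$\max\{\mathrm{KL}(p,\bar p),\mathrm{KL}(p',\bar p)\}\le2t^2/\theta.\tag{6}$$

Take inputs in $[N]$, parameters $w\in Y^N$, prior $\bar p^{\otimes N}$ and likelihood $\mathbf 1\{y=w_x\}$. The label is always $y_0$.

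**Lower bound in (a).** Take $N=2n$, $t=\varepsilon/3$, $\theta=1/2$ and uniform inputs. Let $q$ be the product distribution with marginal $p'$ at observed inputs and $p$ elsewhere. By (6), $q\in Q_A$. At least half of the inputs are unobserved, so by (5),

$$R(q)-\hat R(q)\ge\tfrac38\,\omega(\varepsilon/3)\ge\tfrac3{56}\,\omega(\varepsilon)\ge\omega(\varepsilon)/20.$$

For part (b) we hide the support of the input distribution.

**Lemma 3.** Let $T$ be a uniformly random subset of $[N]$ of size $m>n$, and draw inputs uniformly from $T$. Given $n$ inputs, a fresh input has probability $1/m$ at each observed point and at most $1/N$ at each other point.

**Proof** Observed points belong to $T$. If there are $v$ of them, every other point belongs to $T$ with conditional probability $(m-v)/(N-v)\le m/N$. ∎

**Lower bound in (b).** Set

$$J=\lceil(192/\eta)^2\rceil,\qquad m=Jn,\qquad\theta=\eta^2,\qquad t=\eta\varepsilon/\sqrt{2J}.$$

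The hypothesis implies $\omega(0+)=0$. We can thus choose $N\ge m$ with $\omega(\sqrt{A/N})\le\omega(\varepsilon)/J$. Draw inputs as in Lemma 3, and call $\ell(\bar p,y_0)-R(q)$ the gain of $q$.

Convexity of $d^2$ gives $d(p,\bar p)\le\eta t$. Hence

$$\ell(\bar p,y_0)-\ell(p',y_0)\ge\tfrac34\omega(t)-\omega(\eta t)\ge\omega(t)/4.$$

By (6), the product distribution with marginals $p'$ on $T$ and $\bar p$ elsewhere belongs to $Q_A$. By (5), its gain is at least $\eta\,\omega(\varepsilon)/(16\sqrt J)$.

Let $\hat q\in Q_A$ be the output of the algorithm, and let $d_x=d(p_{\hat q}(\cdot|x),\bar p)$. Since $d^2\le\mathrm{KL}$ and the prior is a product, $\sum_xd_x^2\le A$. By Lemma 3, (5) and Cauchy–Schwarz, the conditional expected gain of $\hat q$ is at most

$$\frac1m\sum_{x\text{ observed}}\omega(d_x)+\frac1N\sum_x\omega(d_x)\le\frac{3\omega(\varepsilon)}J+3\omega(\sqrt{A/N})\le\frac{6\omega(\varepsilon)}J.$$

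This is at most half of our lower bound on the comparator's gain. The excess risk averaged over $T$, and hence for some $T$, is at least $c\eta^2\omega(\varepsilon)$. ∎

## Appendix C. Sparse GPs

This appendix proves Theorem 3. Constants may depend on the loss. By hypothesis, $A$ is sufficiently large and $\varepsilon$ is sufficiently small.

**Regret.** The following identities are standard (Savage, 1971). If label 1 has probability $\xi$, the action $a(p)$ has expected loss $\ell(p;\xi)=\ell(p,0)-\xi\psi(p)$. The Bayes risk $\underline\ell(\xi)=\ell(\xi;\xi)$ is concave, with supergradient $-\psi(\xi)$. The regret $B(\xi,p)=\ell(p;\xi)-\underline\ell(\xi)$ is nonnegative, and

$$B(\xi,p)+B(p,\xi)=(\xi-p)(\psi(\xi)-\psi(p)).$$

In particular, $\psi$ is nondecreasing. For $p\in[\kappa/2,1-\kappa/2]$ and any $\xi$, we have $d(p,\xi)\le C|p-\xi|$. By (5),

$$B(\xi,p)+B(p,\xi)\le C\big(|\xi-p|+|\xi-p|^2/\varepsilon\big)\,\omega(\varepsilon).\tag{7}$$

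**The model.** In $\mathbb R^{2N}$, take the $M=4N+1$ inducing inputs $U=\{0,\pm e_1,\dots,\pm e_{2N}\}$. Data inputs are uniform on the points $x_{ij}=e_i+e_j$ with $i\le N<j$.

For $f$ in the span of $\{K(u,\cdot):u\in U\}$, let $q=\mathcal N(f(U),K_{UU})$. Its latent predictive distribution is $\mathcal N(f(x),1)$. With $P(\mu)=\Phi(\mu/\sqrt2)$ and $\|\cdot\|_K$ the RKHS norm,

$$p_q(1|x)=P(f(x)),\qquad\mathrm{KL}(q,\pi)=\|f\|_K^2/2.$$

For $\mu\in\mathbb R$ and $v\in\mathbb R^{2N}$, choose

$$f=e\mu K(0,\cdot)+\sum_lv_l\,\frac{K(e_l,\cdot)-K(-e_l,\cdot)}{e^{-1/2}-e^{-5/2}}.$$

The summands are orthogonal, and $\|K(e_l,\cdot)-K(-e_l,\cdot)\|_K^2=2(1-e^{-2})$. Direct evaluation gives

$$f(x_{ij})=\mu+v_i+v_j,\qquad\mathrm{KL}(q,\pi)\le4\mu^2+4\|v\|^2.\tag{8}$$

Write $G=\psi\circ P$ for the composition of $\psi$ with $P$.

**Lemma 4.** Let $P(\mu_0)\in[\kappa,1-\kappa]$ and $\varepsilon\le z\le c_0\sqrt\varepsilon$, where $c_0$ is a sufficiently small constant. Take $N=\lfloor A/(40z^2)\rfloor$. Let $\mathcal E$ be the minimax excess risk in this model, over all algorithms, relative to the Gaussian members of $Q_A$. Then $M\le n$ and

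$$\mathcal E\ge cz\,[G(\mu_0+z)-G(\mu_0)].\tag{9}$$

If $\Gamma:=2G(\mu_0+z)-G(\mu_0)-G(\mu_0+2z)\ge0$, then also

$$\mathcal E\ge c\,\frac\varepsilon z\,\Gamma-C\,\frac{z^2}\varepsilon\,\omega(\varepsilon).\tag{10}$$

**Proof** We have $A/(80z^2)\le N\le n/40$, so $M\le n$. Both constructions below have $|\mu|\le C$ and $|v_l|\le3z/2$, so (8) places their comparators in $Q_A$. On $[\mu_0-z,\mu_0+2z]$, the function $P$ takes values in $[\kappa/2,1-\kappa/2]$ and satisfies $c\le P'\le1$. Let $\sigma$ be uniform on $\{-1,1\}^{2N}$. We bound the excess risk averaged over $\sigma$.

*Proof of (9).* This is Assouad's argument. Set $\mu=\mu_0+z/2$, with $v_i=3z\sigma_i/2$ for $i\le N$ and $v_j=0$ for $j>N$. Draw labels from $p_q$. Their probabilities are $p_-=P(\mu_0-z)$ or $p_+=P(\mu_0+2z)$, according to $\sigma_i$.

For any action, the sum of its regrets at $p_-$ and $p_+$ is at least

$$\Delta=2\underline\ell\Big(\frac{p_-+p_+}2\Big)-\underline\ell(p_-)-\underline\ell(p_+)=\int_0^{(p_+-p_-)/2}[\psi(p_+-u)-\psi(p_-+u)]\,du.$$

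The integrand is nonnegative, and it is at least $G(\mu_0+z)-G(\mu_0)$ for $u\le cz$.

Two sample distributions that differ only in $\sigma_i$ have KL divergence at most $Cnz^2/N\le Cz^4/\varepsilon^2\le1/2$. Their total variation distance is therefore at most $1/2$. The average regret at every input is then at least $\Delta/4$, which proves (9).

*Proof of (10).* Set $\mu=\mu_0+z$ and $v=z\sigma/2$. Let

$$\bar p=P(\mu),\qquad V=\bar p(1-\bar p),\qquad\delta=\tfrac V2\sqrt{N/n}\ \ge\ c\varepsilon/z.$$

At $x_{ij}$, draw label 1 with probability $\bar p-\delta\sigma_i\sigma_j$, which lies in $[0,1]$. This is a labelled block model (Heimlicher et al., 2012).

The comparator's mean is $\mu_0+z$ when $\sigma_i\ne\sigma_j$. Otherwise it is $\mu_0$ or $\mu_0+2z$, with equal probability. By (7) and $z\ge\varepsilon$, its average risk is

$$\underline\ell(\bar p)+\mathrm EB(\bar p,p_q)+\delta\,\mathrm E[\sigma_i\sigma_j\psi(p_q)]\le\underline\ell(\bar p)+C\frac{z^2}\varepsilon\omega(\varepsilon)-\frac{\delta\Gamma}4.\tag{11}$$

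To control the learner we use the second moment method, as in Mossel et al. (2015). Let $\mathbb P$ be the law of $2n$ examples averaged over $\sigma$, and let $\mathbb P_0$ be their law when $\delta=0$. For an independent copy $\sigma'$, let $O_1,O_2$ be the averages of $\sigma_l\sigma_l'$ over the two halves of the coordinates. Then

$$1+\chi^2(\mathbb P,\mathbb P_0)=\mathrm E\Big(1+\frac{\delta^2}VO_1O_2\Big)^{2n}\le\mathrm Ee^{VNO_1O_2/2}\le\mathrm Ee^{V^2NO_1^2/8}\le(1-V^2/4)^{-1/2}\le2.$$

Here we used that $\sqrt NO_1$ and $\sqrt NO_2$ are independent and 1-subgaussian. It follows that $\mathrm{KL}(\mathbb P,\mathbb P_0)\le\log2$.

Let $\xi_t$ be the conditional probability of label 1 given $t$ examples and a fresh input. The chain rule and Pinsker's inequality give $2\sum_{t<2n}\mathrm E(\xi_t-\bar p)^2\le\log2$. The summands are nondecreasing by conditional Jensen, so $\mathrm E(\xi_n-\bar p)^2\le1/n$.

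Since $\mathrm E\xi_n=\bar p$, every algorithm has average risk at least

$$\mathrm E\,\underline\ell(\xi_n)=\underline\ell(\bar p)-\mathrm EB(\xi_n,\bar p)\ge\underline\ell(\bar p)-C\varepsilon\,\omega(\varepsilon).$$

The last step uses (7) and $n^{-1/2}\le\varepsilon$. Subtracting (11) and using $\varepsilon\le z^2/\varepsilon$ proves (10). ∎

**Proof of Theorem 3** Apply (1) with $t=\varepsilon$. Put $\mu_0=P^{-1}(p)$ and $z_0=P^{-1}(p+\varepsilon)-\mu_0$, so that $\varepsilon\le z_0\le C\varepsilon$. Define

$$D_j=2^{-j}[G(\mu_0+2^jz_0)-G(\mu_0)].$$

Then $D_0\ge\kappa\omega(\varepsilon)$, and at $z=2^jz_0$ we have $\Gamma=2^{j+1}(D_j-D_{j+1})$. This telescoping is the device behind Marchaud's inequality. Whenever $4^j\varepsilon$ is below a small constant, Lemma 4 gives a model with

$$\mathcal E\ge c_14^j\varepsilon D_j,\tag{12}$$

and, if $D_j\ge D_{j+1}$,

$$\mathcal E\ge c_1(D_j-D_{j+1})-C_14^j\varepsilon\,\omega(\varepsilon).\tag{13}$$

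Let $L=\log(1/\varepsilon)$, and let $J$ be the largest integer with $4^J\varepsilon\le c_2/L$. Here $c_2\le c_1\kappa/(4C_1)$ is a small constant. For small $\varepsilon$ we have $1\le J\le L$.

If $D_J\ge D_0/2$, then (12) gives $\mathcal E\ge c\,\omega(\varepsilon)/L$. Otherwise some $j<J$ has $D_j-D_{j+1}\ge\kappa\omega(\varepsilon)/(2L)$, and (13) gives the same conclusion.

Now suppose that $\omega(t)\asymp t^\beta$. If $\beta<1$, then $D_J\le C2^{-J(1-\beta)}\omega(\varepsilon)$, so $D_J\le D_0/2$ already for a constant $J$. Then (13) gives $\mathcal E\ge(c-C\varepsilon)\,\omega(\varepsilon)$ for some $j<J$.

If $\beta=1$, apply (1) with $t=c\sqrt\varepsilon$ instead, and use (9) with $\mu_0=P^{-1}(p)$ and $z=P^{-1}(p+t)-\mu_0$. This gives $\mathcal E\ge ct\,\omega(t)\ge c\,\omega(\varepsilon)$. ∎

## Appendix D. Particular losses

**Zero-one loss.** The function $\psi$ jumps at $1/2$, so Theorem 3 applies with $\beta=0$.

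**The loss $a^4/4-a(2y-1)$.** Here $a(p)$ is the real cube root of $2p-1$, and $\psi(p)=2a(p)$. Thus $\omega(t)\asymp t^{1/3}$, and (1) holds at $p=1/2$.

**Smoothed log loss.** With $x=\sqrt{p(y)}$, the loss is $-\log(\alpha+(1-\alpha)x^2)$. Its derivative has magnitude at most $\alpha^{-1/2}$ everywhere. For $\alpha\le1/2$, the magnitude is at least $\alpha^{-1/2}/4$ on $[\sqrt\alpha/2,\sqrt\alpha]$, and on this interval $d\le\sqrt2\,|x-x'|$. Hence $\omega(t)\asymp t/\sqrt\alpha$ for $t\le\sqrt\alpha$, and Theorem 1(b) applies with an absolute $\eta$.

**Power losses.** Let $\gamma=1/(r-1)$ and write $p=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$. Then $d\asymp|\vartheta-\vartheta'|$ and

$$a(p)=\frac{p^\gamma}{p^\gamma+(1-p)^\gamma}=\frac{\sin^{2\gamma}\vartheta}{\sin^{2\gamma}\vartheta+\cos^{2\gamma}\vartheta}.$$

It follows that $\omega(t)\le C_rt^{\min(1,2\gamma)}$. For $r\le3$, the fact that $\psi'(1/2)>0$ gives both $\omega(t)\asymp t$ and (1).

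For $r>3$, we have $p^\gamma/2\le a(p)\le p^\gamma$ and $1-\ell(p,1)=1-(1-a(p))^r$. Therefore

$$p^\gamma/2\le1-\ell(p,1)\le r\,p^\gamma,\tag{14}$$

which gives $\omega(t)\asymp t^{2\gamma}$.

**Proof of Theorem 4(a)** Let $b=\lceil A\rceil$, $m=Jn$ and $N=Jm$, for an integer $J\ge2$ chosen below. The prior is uniform on $w\in[N]^b$. Let $p(1|x,w)$ be 1 if $x$ occurs in $w$, and 0 otherwise. Every distribution $q$ then satisfies $\sum_xp_q(1|x)\le b$. Draw inputs as in Lemma 3, with all labels equal to 1.

With $\theta=1/(2\log J)$, let $q_T=(1-\theta)\pi+\theta\,\mathrm{Unif}(T^b)$. By convexity, $\mathrm{KL}(q_T,\pi)\le\theta b\log J\le A$. Since $b\le m$, each $x\in T$ has

$$p_{q_T}(1|x)\ge\theta\big(1-(1-1/m)^b\big)\ge\theta b/(2m).$$

By (14),

$$1-R(q_T)\ge\tfrac12(4\log J)^{-\gamma}(b/m)^\gamma.$$

For any output $\hat q$, Lemma 3, (14) and concavity of $p^\gamma$ give

$$\mathrm E[1-R(\hat q)]\le r\Big(\frac nm\Big(\frac bn\Big)^\gamma+\Big(\frac bN\Big)^\gamma\Big)=r\,(J^{\gamma-1}+J^{-\gamma})(b/m)^\gamma.$$

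For $J$ large enough in terms of $r$, this is at most half of the preceding bound. Some $T$ therefore has excess risk at least $c_r(A/n)^\gamma$. ∎

**Proof of Theorem 4(b)** Let $\ell_\tau$ be the loss after clipping. If $p<\tau$, clipping reduces the loss on label 1, and the loss on label 0 becomes $a(\tau)^r\le\tau^{\gamma r}=\tau^{1+\gamma}$. The case $p>1-\tau$ is symmetric. Thus $\ell_\tau\le\ell+\tau^{1+\gamma}$.

Where $p\in[\tau,1-\tau]$, the derivative of $a$ with respect to $\vartheta$ is at most $C_r\tau^{\gamma-1/2}$. The modulus of $\ell_\tau$ is therefore at most $C_r\tau^{\gamma-1/2}t$. By Theorem 1(a), the excess risk is at most

$$\tau^{1+\gamma}+C_r\tau^{\gamma-1/2}\varepsilon\le C_r\,\varepsilon^{2(1+\gamma)/3}=C_r\,(A/n)^{r/(3(r-1))}.\qquad\blacksquare$$
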